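# Exact Cone Conditions for the Equivalence of Coderivative Criteria for Cone Increasing Mappings with Finite-Dimensional Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion showed that the Clarke and Mordukhovich criteria for metric regularity agree for finite systems of cone increasing, locally Lipschitzian inequalities, provided the space is reflexive and some vector is strictly positive on the dual cone. We determine, in every Banach space, the closed convex cones for which the two criteria agree for all increasing multifunctions with closed graph and finite-dimensional range. In the pseudo-Lipschitzian case, a dentability condition at the vertex of the dual cone is necessary and sufficient. In reflexive spaces this just means that the cone spans a dense subspace. Without a Lipschitz assumption, the exact condition is that the cone has an interior point. The second part treats nondecreasing, locally Lipschitzian constraints on a fixed subset of $\mathbb R^n$. For a nonempty closed convex set, global metric regularity is generic in the local Lipschitz topology if and only if the set has a greatest element or a nonzero, nonnegative recession direction. The same holds for chance constraints with such data and a probability level in $(0,1)$.

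**Mathematics Subject Classifications (2020).** 49J53, 49J52, 90C31, 90C15, 46B22.

**Key words:** cone increasing mappings, metric regularity, coderivatives, weak\* slices, genericity, chance constraints.

## 1. Introduction

Metric regularity is the standard hypothesis under which a feasible set reacts to perturbations in a Lipschitzian way. In finite dimensions it holds exactly when Mordukhovich's coderivative has trivial kernel [15]; see [16] for the infinite-dimensional theory. The corresponding condition for Clarke's coderivative involves only convex objects, but in general it is much more restrictive. It is therefore useful to know classes of mappings for which convexification loses nothing.

Henrion [11] found such a class among the mappings that increase along a cone. His motivation was the stability theory of chance constraints [12, 21], that is, of constraints

$$F(h(x))\ge p,\qquad x\in C,$$

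in which $F$ is a distribution function and hence nondecreasing. Let $K$ be a closed cone in a Banach space $X$, and let $K^+$ be the cone of continuous linear functionals that are nonnegative on $K$. By [11, Theorem 3.5], the two kernel conditions are equivalent for finite systems of $K$-increasing, locally Lipschitzian inequalities if $X$ is reflexive and

$$\exists e\in X:\quad \langle x^*,e\rangle>0\quad\forall x^*\in K^+\setminus\{0\}.\tag{1}$$

Later work on cone monotone functions, such as [2, 7], is mainly concerned with continuity and differentiability. We are not aware of an extension of this theorem, nor of a converse.

Our aim in Section 3.1 is to replace its hypotheses by necessary and sufficient ones. We admit arbitrary Banach spaces $X$, closed convex cones $K$ and $K$-increasing multifunctions $X\rightrightarrows\mathbb R^m$ with closed graph. The two criteria agree for all pseudo-Lipschitzian multifunctions of this kind if and only if $K^+$ satisfies a dentability condition at its vertex (Theorem 3.5). They are then also equivalent to the existence of one fixed direction along which feasibility can be restored at a linear rate. In a reflexive space the condition reduces to density of $K-K$, which is strictly weaker than (1). In an Asplund space it follows from (1), whereas in $\ell^1$ it does not. If the Lipschitz assumption is dropped, the criteria agree for all such multifunctions if and only if $K$ has an interior point (Theorem 3.9).

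The proof in [11] represents Clarke's normal cone as the closed convex hull of Mordukhovich's cone and uses weak\* closedness of the latter. Neither fact is available in our setting, and we work with slices instead.

Section 3.2 concerns metric regularity at all feasible points. For smooth or semialgebraic data, results on its genericity are derived from Sard-type theorems; see [1]. For nondecreasing, locally Lipschitzian data, genericity is proved in [11] when the fixed set $C$ is a box, and it is asked there to what extent this structure is needed. We give a sufficient and a necessary condition for arbitrary closed $C$ (Theorem 3.12). They settle the question for convex, for prox-regular and for semialgebraic sets (Corollary 3.13). For general closed sets a gap between the two conditions remains.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $B(x,r)$ is a closed ball. The space $\mathbb R^m$ carries the Euclidean norm $|\cdot|$, and $X\times\mathbb R^m$ the sum norm. The weak\* closed convex hull is denoted by $\overline{\mathrm{co}}^*$.

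By $K\subseteq X$ we mean a closed convex cone. It is *solid* if it has an interior point. It is *total* if $K-K$ is dense or, equivalently, if $K^+\cap -K^+=\{0\}$.

For a closed set $\Omega\subseteq X$, a point $x\in\Omega$ and $\varepsilon\ge0$, put

$$\widehat N_\varepsilon(\Omega;x)=\Big\{x^*\ \Big|\ \limsup_{\Omega\ni u\to x}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.$$

Mordukhovich's normal cone $N(\Omega;\bar x)$ consists of the weak\* limits of sequences $x_j^*\in\widehat N_{\varepsilon_j}(\Omega;x_j)$, where $\Omega\ni x_j\to\bar x$ and $\varepsilon_j\to0$. In finite dimensions one may take $\varepsilon_j=0$, and $N(\Omega;\cdot)$ has closed graph.

Clarke's tangent cone $T_c(\Omega;\bar x)$ consists of those $h$ such that, whenever $\Omega\ni x_j\to\bar x$ and $t_j\downarrow0$, there are $h_j\to h$ with $x_j+t_jh_j\in\Omega$. Its polar $N_c(\Omega;\bar x)$ contains $N(\Omega;\bar x)$ in every Banach space [16].

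Let $\Phi\colon X\rightrightarrows\mathbb R^m$ have closed graph and let $(\bar x,\bar y)\in\operatorname{Gph}\Phi$. The coderivative is

$$D^*\Phi(\bar x,\bar y)(y^*)=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gph}\Phi;(\bar x,\bar y))\},$$

and $D_c^*\Phi$ is defined likewise with $N_c$. Write $G_r=\operatorname{Gph}\Phi\cap B((\bar x,\bar y),r)$. We shall compare four local properties of $\Phi$ at $(\bar x,\bar y)$:

- **(R)** There are $c,r>0$ such that $B(y,ct)\subseteq\Phi(B(x,t))$ for all $(x,y)\in G_r$ and $t\in[0,r]$.
- **(M)** $\operatorname{Ker}D^*\Phi(\bar x,\bar y)=\{0\}$, that is, $0\in D^*\Phi(\bar x,\bar y)(y^*)$ only for $y^*=0$.
- **(Cl)** $\operatorname{Ker}D_c^*\Phi(\bar x,\bar y)=\{0\}$.
- **(U)** There are $\hat x\in X$ and $r>0$ such that $B(y,t)\subseteq\Phi(x+t\hat x)$ for all $(x,y)\in G_r$ and $t\in[0,r]$.

Property (R) is openness at a linear rate, which is equivalent to metric regularity [5, 16].

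We call $\Phi$ *pseudo-Lipschitzian* around $(\bar x,\bar y)$ if, for some $L,r>0$,

$$\Phi(x)\cap B(\bar y,r)\subseteq\Phi(x')+B(0,L\|x-x'\|)\qquad\forall x,x'\in B(\bar x,r).$$

We call it *$K$-increasing* around $(\bar x,\bar y)$ if, for some $r>0$,

$$(x,y)\in G_r,\quad h\in K\cap B(0,r)\quad\Longrightarrow\quad y\in\Phi(x+h).\tag{2}$$

Assuming $K$ closed and convex is no restriction. Indeed, a displacement $h_1+\dots+h_l$ can be carried out by repeating the steps $h_1/k,\dots,h_l/k$ a large number $k$ of times, and this path stays close to a line segment. Since the graph is closed, (2) passes from any cone to its closed convex hull, with a smaller $r$.

A mapping $f\colon X\to\mathbb R^m$ is $K$-increasing if $f(x+h)\ge f(x)$ for $h\in K$. The system $f(x)\ge0$ is represented by $\Phi_f(x)=-f(x)+\mathbb R^m_+$. If $f$ is Lipschitzian and $K$-increasing near $\bar x$, then $\Phi_f$ has both properties above around $(\bar x,\bar y)$ for every $\bar y\in\Phi_f(\bar x)$. This is the situation of [11, Theorem 3.5].

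Now let $f\colon X\to\mathbb R$ be continuous. The graph of $\Phi_f$ is the epigraph of $-f$. In terms of the subdifferentials $\partial$ and $\partial_c$ associated with $N$ and $N_c$, we therefore have at $(\bar x,-f(\bar x))$

$$\text{(M)}\iff 0\notin\partial(-f)(\bar x),\qquad \text{(Cl)}\iff0\notin\partial_c(-f)(\bar x).\tag{3}$$

For $\varepsilon>0$, we call $x^*$ an *$\varepsilon$-supergradient* of $f$ at $x$ if

$$f(x+h)\le f(x)+\langle x^*,h\rangle+\varepsilon\|h\|\quad\text{for all $h$ near }0.$$

Besides Ekeland's principle and the calculus of [6], including Lebourg's mean value theorem, we use the following known results.

THEOREM 2.1 ([16, Theorem 1.89]). *For continuous $f$, the set $-\partial(-f)(\bar x)$ consists of the weak\* limits of sequences of $\varepsilon_j$-supergradients of $f$ at points $x_j$, where $x_j\to\bar x$ and $\varepsilon_j\to0$.*

THEOREM 2.2 (see [8, 18]).

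1. *(Milman) If $A\subseteq X^*$ is bounded, every extreme point of $\overline{\mathrm{co}}^*A$ lies in the weak\* closure of $A$.*
2. *(Namioka–Phelps) If $X$ is Asplund, every nonempty weak\* compact convex subset of $X^*$ is the weak\* closed convex hull of its weak\* strongly exposed points.*
3. *If $X$ is weakly compactly generated, every point in the weak\* closure of a bounded set $A\subseteq X^*$ is the weak\* limit of a sequence in $A$.*

Finally, let $C\subseteq\mathbb R^n$ be closed and $f\colon\mathbb R^n\to\mathbb R^m$ locally Lipschitzian. The constraint $f(x)\ge p$ is *metrically regular with respect to $C$* at a feasible point $x\in C$ if the multifunction equal to $\Phi_{f-p}$ on $C$, and empty elsewhere, has property (R) at $(x,0)$. It is *globally* metrically regular if this holds at every feasible point.

THEOREM 2.3 ([15]; see [11, Section 3.2]). *If metric regularity with respect to $C$ fails at a feasible point $x$, then $N(C;x)$ meets the convex hull of $\bigcup\{\partial_cf_i(x)\mid f_i(x)=p_i\}$.*

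## 3. Results

### 3.1. THE CONES FOR WHICH THE CODERIVATIVE CRITERIA AGREE

We begin with the elementary relations between the four properties. The implication from (M) to (R) is Mordukhovich's criterion. We include the usual argument to make clear that it requires nothing of $X$.

PROPOSITION 3.1. *Let $\Phi\colon X\rightrightarrows\mathbb R^m$ have closed graph. At every point $(\bar x,\bar y)$ of the graph,*

$$\mathrm{(U)}\Longrightarrow\mathrm{(Cl)}\Longrightarrow\mathrm{(M)}\Longrightarrow\mathrm{(R)}.$$

*If $K$ is solid and $\Phi$ is $K$-increasing around $(\bar x,\bar y)$, the four properties are equivalent.*

*Proof.* Under (U), the vector $(\hat x,v)$ is Clarke tangent to the graph whenever $|v|\le1$. A Clarke normal $(0,y^*)$ must therefore vanish, which is (Cl). Property (M) follows from (Cl) because $N\subseteq N_c$.

Suppose that (R) fails. Then there are $(x_j,y_j)\in G_{1/j}$, $t_j\in(0,1/j]$ and

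$$z_j\in B(y_j,t_j/j)\setminus\Phi(B(x_j,t_j)).$$

Apply Ekeland's principle to $(x,y)\mapsto|y-z_j|$ on the graph. We obtain $(u_j,w_j)\in\operatorname{Gph}\Phi$ within distance $t_j$ of $(x_j,y_j)$ such that

$$|w_j-z_j|-|y-z_j|\le j^{-1}\|(x,y)-(u_j,w_j)\|\qquad\forall(x,y)\in\operatorname{Gph}\Phi.$$

Here $w_j\ne z_j$. With $\nu_j=(z_j-w_j)/|z_j-w_j|$, the left-hand side equals $\langle\nu_j,y-w_j\rangle+o(|y-w_j|)$. Hence $(0,\nu_j)\in\widehat N_{1/j}(\operatorname{Gph}\Phi;(u_j,w_j))$. A cluster point of the unit vectors $\nu_j$ shows that (M) fails.

Finally, assume (R), (2) and $B(e,1)\subseteq K$. Let $(x,y)\in\operatorname{Gph}\Phi$ be close to $(\bar x,\bar y)$, let $t$ be small and let $z\in B(y,t)$. Then $z\in\Phi(x')$ for some $x'\in B(x,t/c)$. The small vector $x+(t/c)e-x'$ belongs to $K$, so $z\in\Phi(x+te/c)$. This is (U). □

For cones that are not solid, the following notion is decisive. A *slice* of $E\subseteq X^*$ is a nonempty set of the form $\{x^*\in E\mid\langle x^*,e\rangle>\beta\}$, with $e\in X$ and $\beta\in\mathbb R$. Diameters refer to the norm.

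DEFINITION 3.2. The cone $K$ has *property* (D) if every weak\* compact convex set $E$ with $0\in E\subseteq K^+$ has slices $S_j$ and points $x_j^*\in S_j$ such that $\operatorname{diam}S_j\to0$ and $x_j^*\to0$ weak\*.

Any other choice of points from the $S_j$ is then weak\* null as well. Note also that every slice of $\overline{\mathrm{co}}^*A$ meets $A$.

PROPOSITION 3.3.

1. *If $K$ has property* (D)*, then every bounded set $A\subseteq K^+$ with $0\in\overline{\mathrm{co}}^*A$ contains a weak\* null sequence. In particular, $K$ is total.*
2. *Let $X$ be Asplund. Then* (D) *holds if and only if $K$ is total and every bounded subset of $K^+$ having $0$ in its weak\* closure contains a weak\* null sequence.*
3. *Let $X$ be Asplund. Then* (D) *holds if $K$ satisfies* (1)*, and also if $K$ is total and $X$ is weakly compactly generated.*

*Proof.* For the first assertion, apply (D) to $\overline{\mathrm{co}}^*A$ and choose points in $S_j\cap A$. Totality follows by taking $A=\{x^*,-x^*\}$ with $x^*\in K^+\cap-K^+$.

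This also proves necessity in the second assertion. For sufficiency, let $E$ be as in Definition 3.2 and let $A$ be its set of weak\* strongly exposed points. Since $K$ is total, $0$ is an extreme point of $E$. By Theorem 2.2, it lies in the weak\* closure of $A$. So $A$ contains a weak\* null sequence, and each of its terms lies in slices of $E$ of arbitrarily small diameter.

Under (1), the cone $K$ is total. If $A\subseteq K^+$ is bounded and has $0$ in its weak\* closure, choose $x_j^*\in A$ with $\langle x_j^*,e\rangle\to0$. By (1), the only weak\* cluster point of this bounded sequence is $0$, so the sequence is weak\* null. The second assertion now gives (D). In the weakly compactly generated case, use Theorem 2.2(3) instead. □

The next lemma turns a Clarke subgradient in a small slice into an approximate supergradient. Obtaining approximate differentiability of Lipschitzian functions from small slices is an established technique; compare [9, 10, 14]. The one-sided version needed here has a short proof in any Banach space.

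LEMMA 3.4. *Let $g$ be Lipschitzian on an open ball $O\subseteq X$, and let $E$ be a weak\* compact convex set containing $\partial_cg(O)=\bigcup_{x\in O}\partial_cg(x)$. Let $S$ be a slice of $E$ of diameter at most $\varepsilon$, where $\varepsilon>0$. Then every $x^*\in S\cap\partial_cg(O)$ is a $2\varepsilon$-supergradient of $g$ at some point of $O$.*

*Proof.* Shrinking $E$ and $S$, we may assume $E=\overline{\mathrm{co}}^*\partial_cg(O)$. Let $\sigma$ be the support function of $E$, and let $S$ be defined by $e$ and $\beta$. By the mean value theorem,

$$g(b)-g(a)\le\sigma(b-a)\qquad\forall a,b\in O.\tag{4}$$

Since $E$ is bounded and $\sigma(e)>\beta$, there is $r>0$ such that, for $\|h\|\le r$, the maximum of $\langle\cdot,e+h\rangle$ over $E$ is attained in $S$. Thus

$$\sigma(e+h)\le\sigma(e)+\langle x^*,h\rangle+\varepsilon\|h\|\qquad(\|h\|\le r).\tag{5}$$

Moreover, $\sigma(e)$ is the supremum of Clarke's directional derivatives $g^\circ(x;e)$ over $x\in O$. Hence there are $a\in O$ and $t>0$ such that $b=a+te$ satisfies

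$$B(b,tr)\subseteq O,\qquad g(b)-g(a)\ge t\sigma(e)-\varepsilon tr/2.$$

For $\|h\|\le tr$, relations (4) and (5) give

$$g(b+h)\le g(a)+t\sigma(e+h/t)\le g(b)+\varepsilon tr/2+\langle x^*,h\rangle+\varepsilon\|h\|.$$

So the function $\omega(h)=g(b+h)-g(b)-\langle x^*,h\rangle-\varepsilon\|h\|$ vanishes at $0$ and is at most $\varepsilon tr/2$ on $B(0,tr)$. Ekeland's principle yields $h_0\in B(0,tr/2)$ with $\omega(h)\le\omega(h_0)+\varepsilon\|h-h_0\|$ on $B(0,tr)$. Therefore $x^*$ is a $2\varepsilon$-supergradient of $g$ at $b+h_0$. □

We can now prove the main result.

THEOREM 3.5. *For a closed convex cone $K$ in a Banach space $X$, the following statements are equivalent.*

(a) *$K$ has property* (D).

(b) *For every $m$ and every $\Phi\colon X\rightrightarrows\mathbb R^m$ with closed graph that is pseudo-Lipschitzian and $K$-increasing around $(\bar x,\bar y)\in\operatorname{Gph}\Phi$,*

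$$\operatorname{Ker}D^*\Phi(\bar x,\bar y)=\{0\}\iff\operatorname{Ker}D_c^*\Phi(\bar x,\bar y)=\{0\}\iff\mathrm{(U)}.$$

(c) *For every continuous, sublinear, $K$-increasing $f\colon X\to\mathbb R$, property* (M) *of $\Phi_f$ at $(0,0)$ implies* (Cl).

*Proof.* (a) ⇒ (b). By Proposition 3.1, it suffices to show that (U) holds or (M) fails. Put

$$g_y(x)=-\operatorname{dist}(y,\Phi(x)).$$

Near $(\bar x,\bar y)$, the pseudo-Lipschitz property gives $|g_y(x)|\le|y-\bar y|+L\|x-\bar x\|$. So the points of $\Phi(x)$ nearest to $y$ exist and tend to $\bar y$ as $(x,y)\to(\bar x,\bar y)$. It follows that, for $(x,y)$ in a neighborhood of $(\bar x,\bar y)$, the function $g_y$ is $L$-Lipschitzian and satisfies $g_y(x+h)\ge g_y(x)$ for small $h\in K$. Thus $g_y^\circ(x;-h)\le0$ for $h\in K$, and

$$\partial_cg_y(x)\subseteq K^+\cap B(0,L).$$

For all integers $k\ge k_0$, with $k_0$ sufficiently large, define

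$$A_k=\bigcup\{\partial_cg_y(x)\mid \|x-\bar x\|<1/k,\ |y-\bar y|<1/k,\ g_y(x)<0\},\qquad E_k=\overline{\mathrm{co}}^*A_k.$$

*Case 1: $0\notin E_k$ for some $k$.* By separation, there is $\hat x\in X$ with $\langle x^*,\hat x\rangle\ge1$ for all $x^*\in A_k$. If $A_k$ is empty, any $\hat x$ will do.

Choose $r>0$ with $r(2+\|\hat x\|)<1/k$. Let $(x,y)\in G_r$, $t\in(0,r]$ and $z\in B(y,t)$. The function $\gamma(s)=g_z(x+s\hat x)$ is continuous and nonpositive on $[0,t]$, and $\gamma(0)\ge-t$.

Suppose that $\gamma(t)<0$. Let $s$ be the last zero of $\gamma$ in $[0,t]$, or $s=0$ if there is none. In both cases $\gamma(s)\ge s-t$, and $\gamma<0$ on $(s,t]$. The mean value theorem now gives $\gamma(t)\ge\gamma(s)+(t-s)\ge0$, a contradiction. Hence $z\in\Phi(x+t\hat x)$, and (U) holds.

*Case 2: $0\in E_k$ for all $k\ge k_0$.* We claim that there are $k_j\to\infty$, positive numbers $\varepsilon_j\to0$ and a weak\* null sequence $x_j^*\in A_{k_j}$ such that $x_j^*$ lies in a slice of $E_{k_j}$ of diameter at most $\varepsilon_j$.

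This is trivial if $K^+=\{0\}$. Otherwise, fix $a^*\in K^+\setminus\{0\}$ and put

$$E=\overline{\mathrm{co}}^*\bigcup_{k\ge k_0}(A_k+a^*/k)\subseteq K^+.$$

This weak\* compact set contains each $E_k+a^*/k$. It therefore contains the points $a^*/k$, and hence $0$. Let $S_j$ be the slices of $E$ provided by (D), and choose $k_j$ and $x_j^*\in A_{k_j}$ with $x_j^*+a^*/k_j\in S_j$. Then $x_j^*+a^*/k_j\to0$ weak\*.

If $k_j$ took some value $k$ infinitely often, we would get $-a^*/k\in K^+$, although $K$ is total by Proposition 3.3. So $k_j\to\infty$, and $x_j^*\to0$ weak\*. Finally, $E_{k_j}\cap(S_j-a^*/k_j)$ is a slice of $E_{k_j}$ that contains $x_j^*$ and has diameter at most $\operatorname{diam}S_j$. This proves the claim.

Write $x_j^*\in\partial_cg_{y_j}(x_j)$ with $(x_j,y_j)$ as in the definition of $A_{k_j}$. Apply Lemma 3.4 on a small ball around $x_j$. We obtain a point $u_j$ with $\|u_j-\bar x\|<1/k_j$ and $g_{y_j}(u_j)<0$ at which $x_j^*$ is a $2\varepsilon_j$-supergradient of $g_{y_j}$.

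Let $w_j$ be a point of $\Phi(u_j)$ nearest to $y_j$. Then $w_j\ne y_j$ and $(u_j,w_j)\to(\bar x,\bar y)$. For $(x,y)\in\operatorname{Gph}\Phi$ near $(u_j,w_j)$,

$$-|y-y_j|\le g_{y_j}(x)\le-|w_j-y_j|+\langle x_j^*,x-u_j\rangle+2\varepsilon_j\|x-u_j\|.$$

With $\nu_j=(y_j-w_j)/|y_j-w_j|$, this becomes

$$-\langle x_j^*,x-u_j\rangle+\langle\nu_j,y-w_j\rangle\le2\varepsilon_j\|x-u_j\|+o(|y-w_j|).$$

Thus $(-x_j^*,\nu_j)\in\widehat N_{2\varepsilon_j}(\operatorname{Gph}\Phi;(u_j,w_j))$. Along a subsequence, $\nu_j$ tends to a unit vector $\nu$. Then $(0,\nu)\in N(\operatorname{Gph}\Phi;(\bar x,\bar y))$, so (M) fails.

(b) ⇒ (c). Continuous sublinear functions are Lipschitzian.

(c) ⇒ (a). We use the argument behind Šmulyan's differentiability test. Let $E$ be weak\* compact and convex with $0\in E\subseteq K^+$, and let $f$ be its support function. Then $f$ is continuous, sublinear and $K$-increasing, and $0\in-E=\partial_c(-f)(0)$. By (c) and (3), we have $0\in\partial(-f)(0)$.

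Theorem 2.1 provides a weak\* null sequence of $\varepsilon_j$-supergradients $v_j^*$ of $f$ at points $x_j$, with $\varepsilon_j\to0$. Choose $r_j>0$ such that the supergradient inequality holds for $\|h\|\le r_j$, and consider the slices

$$S_j=\{x^*\in E\mid\langle x^*,x_j\rangle>f(x_j)-\varepsilon_jr_j\}.$$

For $x^*\in S_j$ and $\|h\|\le r_j$,

$$\langle x^*,h\rangle\le f(x_j+h)-\langle x^*,x_j\rangle\le\langle v_j^*,h\rangle+2\varepsilon_jr_j.$$

Hence $S_j\subseteq B(v_j^*,2\varepsilon_j)$, which proves (D). □

Combining the theorem with Proposition 3.3, we obtain:

COROLLARY 3.6. *If $X$ is reflexive, or more generally a weakly compactly generated Asplund space, then statement* (b) *of Theorem* 3.5 *holds if and only if $K-K$ is dense in $X$. In an arbitrary Asplund space it holds whenever $K$ satisfies* (1).

In a separable space, every total cone satisfies (1): take $e=\sum2^{-j}h_j$, where $(h_j)$ is dense in $K\cap B(0,1)$. So Henrion's cone condition turns out to be necessary in separable reflexive spaces. Outside this class, the following examples locate (D) relative to the simpler conditions.

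EXAMPLE 3.7. In each case, $K$ is the cone of nonnegative elements.

(i) Let $X=\ell^2(\Gamma)$ or $X=c_0(\Gamma)$, with $\Gamma$ uncountable. Condition (1) fails because every vector has countable support. Since $K$ is total, (D) holds by Proposition 3.3(3).

(ii) In $X=\ell^1$, condition (1) holds with $e=(2^{-j})$. However, every slice of $[0,1]^{\mathbb N}\subseteq K^+$ has diameter one, since a sufficiently late coordinate of any of its points can be changed freely. So (D) fails, and reflexivity cannot simply be deleted from [11, Theorem 3.5].

(iii) In the Asplund space $C_0[0,\omega_1)$, the cone $K$ is total. The Dirac measures have $0$ in their weak\* closure. They contain no weak\* null sequence, because any countably many of them take the value one at the indicator function of some interval $[0,\alpha]$. So (D) fails. This use of $\omega_1$ follows Borwein and Fitzpatrick [3].

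(iv) In $C[0,1]$ and $\ell^\infty$, which are not Asplund, $K$ is solid. It has property (D) by Proposition 3.1 and Theorem 3.5. □

We turn to the Lipschitz assumption. The next construction adapts to increasing functions the mechanism behind Fitzpatrick's example of a limiting normal cone that is not norm closed; see [4].

LEMMA 3.8. *Suppose that $K^+$ contains a weak\* null sequence of unit vectors. Then there is a continuous, $K$-increasing function $f\colon X\to\mathbb R$ with $f(0)=0$ and $0\in\partial_c(-f)(0)\setminus\partial(-f)(0)$.*

*Proof.* We first extract a biorthogonal system. All but finitely many terms of the sequence have distance greater than $1/3$ from any given finite-dimensional subspace of $X^*$. Otherwise, a subsequence of the approximating elements would converge in norm. Its limit would have norm at least $2/3$ by the triangle inequality, and at most $1/3$ by weak\* lower semicontinuity of the norm.

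We can therefore choose inductively a subsequence $u_0^*,u_1^*,\dots$ and vectors $v_n\in B(0,3)$ such that

$$\langle u_n^*,v_n\rangle=1,\qquad\langle u_i^*,v_n\rangle=0,\qquad|\langle u_n^*,v_i\rangle|\le2^{-n-1}\qquad(i<n).$$

The operator $T\alpha=(\langle u_i^*,\sum_k\alpha_kv_k\rangle)_{i\ge0}$ on $\ell^1$ satisfies $\|T-I\|\le1/2$. With the unit vectors $e_n$ of $\ell^1$, put $w_n=\sum_k(T^{-1}e_n)_kv_k$. Then $\|w_n\|\le6$, and $\langle u_i^*,w_n\rangle$ equals one for $i=n$ and zero otherwise.

Define $q(x)=\sup_{n\ge1}\langle u_n^*,x\rangle$. This function is Lipschitzian and $K$-increasing. Since $(u_n^*)$ is weak\* null, $q$ is nonnegative and the supremum is attained wherever $q>0$. For $s\in\mathbb R$ and $t\ge0$, let

$$\varphi(s,t)=\inf_{0<\delta\le1}(\delta s+t/\delta)=\begin{cases}s+t,&s\le t,\\2\sqrt{st},&s\ge t.\end{cases}$$

The function $\varphi$ is continuous and nondecreasing in both arguments, and $\varphi(s,t)\ge\varphi(s,0)+t$. For $t>0$ it is continuously differentiable, with gradient of the form $(\delta,1/\delta)$, $0<\delta\le1$. Put

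$$f(x)=\varphi(\langle u_0^*,x\rangle,q(x)).$$

Then $f$ is continuous and $K$-increasing, and $f(0)=0$.

Fix $\delta\in(0,1)$ and let $x_n=(w_0+\delta^2w_n)/n$. Near $x_n$ we have $q=u_n^*$, so $f$ has the Fréchet derivative $\delta u_0^*+\delta^{-1}u_n^*$ at $x_n$. Letting $n\to\infty$ gives $-\delta u_0^*\in\partial(-f)(0)\subseteq\partial_c(-f)(0)$. The last set is closed, so it contains $0$.

Now let $v^*$ be an $\varepsilon$-supergradient of $f$ at some point $x$, with $\varepsilon<1/12$. If $q(x)=0$, then for $r>0$ and $n\ge1$,

$$f(x+rw_n)\ge f(x)+r+\langle u_n^*,x\rangle,\qquad f(x-rw_n)\ge f(x).$$

For a fixed small $r$, adding the supergradient inequalities for $\pm rw_n$ gives $r+\langle u_n^*,x\rangle\le12\varepsilon r$ for all $n$. This is impossible as $n\to\infty$.

Hence $q(x)=\langle u_n^*,x\rangle>0$ for some $n\ge1$. Near $x$, the smooth function $\varphi(\langle u_0^*,\cdot\rangle,\langle u_n^*,\cdot\rangle)$ is a minorant of $f$, with equality at $x$. Consequently,

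$$\|v^*-\delta u_0^*-\delta^{-1}u_n^*\|\le\varepsilon$$

for some $\delta\in(0,1]$. Evaluation at $w_0$ and $w_n$ yields $\delta\le\langle v^*,w_0\rangle+6\varepsilon$ and $\delta^{-1}\le6(\|v^*\|+\varepsilon)$. Therefore

$$1\le6\,(\langle v^*,w_0\rangle+6\varepsilon)(\|v^*\|+\varepsilon).$$

Weak\* null sequences are bounded, so this inequality cannot hold along such a sequence with $\varepsilon\to0$. By Theorem 2.1, $0\notin\partial(-f)(0)$. □

THEOREM 3.9. *For a closed convex cone $K$ in a Banach space $X$, the following statements are equivalent.*

(a) *$K$ is solid.*

(b) *For every $m$ and every $\Phi\colon X\rightrightarrows\mathbb R^m$ with closed graph that is $K$-increasing around $(\bar x,\bar y)\in\operatorname{Gph}\Phi$, the properties* (R), (M), (Cl) *and* (U) *are equivalent.*

(c) *For every continuous, $K$-increasing $f\colon X\to\mathbb R$ with $f(0)=0$, property* (M) *of $\Phi_f$ at $(0,0)$ implies* (Cl).

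(d) *For every continuous, sublinear, $K$-increasing $f\colon X\to\mathbb R$, property* (R) *of $\Phi_f$ at $(0,0)$ implies* (Cl).

*Proof.* Proposition 3.1 shows that (a) implies (b), and (b) contains (c) and (d).

Assume that $K$ is not solid. The set $A$ of unit vectors in $K^+$ is nonempty. Let

$$f(x)=\sup_{x^*\in A}\langle x^*,x\rangle,$$

which is the oriented distance to $-K$ of Hiriart-Urruty [13]. If $f(x)<0$ for some $x$, the bipolar theorem would give $B(-x,-f(x))\subseteq K$. So $f\ge0$, and $0\in\partial_cf(0)=\overline{\mathrm{co}}^*A$. By (3), $\Phi_f$ violates (Cl) at $(0,0)$. On the other hand, $\sup_{B(x,t)}f=f(x)+t$ for all $x$ and $t\ge0$. Thus (R) holds with $c=1/2$, and (d) fails.

If (c) were true, $K$ would have property (D) by Theorem 3.5. By Proposition 3.3(1), the set $A$ would then contain a weak\* null sequence, and Lemma 3.8 would contradict (c). □

For example, on $L^p[0,1]$ with $1<p<\infty$ and the usual order, the two criteria agree for all increasing, locally Lipschitzian inequalities, but not for all increasing, continuous ones.

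### 3.2. FIXED CONSTRAINT SETS AND GENERIC GLOBAL METRIC REGULARITY

We give the locally Lipschitzian functions on $\mathbb R^d$ the topology induced by the metric of [11, Section 3.2]. In it, $f_j\to f$ means that, on every ball, both the supremum norm and the Lipschitz constant of $f_j-f$ tend to zero. As in [11], we consider the subspaces

$$\mathcal D(\mathbb R^d)\subseteq\mathcal F(\mathbb R^d)\subseteq\mathcal M(\mathbb R^d).$$

They consist, respectively, of the locally Lipschitzian distribution functions with a density, all locally Lipschitzian distribution functions, and all locally Lipschitzian nondecreasing functions. The set

$$V(\mathbb R^d)=\{f\mid\partial_cf(x)\subseteq\operatorname{int}\mathbb R^d_+\ \ \forall x\in\mathbb R^d\}$$

is a $G_\delta$ by [11, Lemma 3.13].

Let $\mathcal A$ stand for any one of $\mathcal M,\mathcal F,\mathcal D$, and let $C\subseteq\mathbb R^n$ be nonempty and closed. We treat two models together:

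$$f(x)\ge p,\quad x\in C,\qquad\text{with data } f\in\mathcal A(\mathbb R^n)^m;\tag{6}$$

$$F(h(x))\ge p,\quad x\in C,\qquad\text{with data }(F,h)\in\mathcal A(\mathbb R^m)\times\mathcal M(\mathbb R^n)^m.\tag{7}$$

The level is fixed, with $p\in(0,1)^m$ in (6) and $p\in(0,1)$ in (7). For $\mathcal A=\mathcal M$ its value is immaterial, since constants may be added to the data. In either model, let $\mathcal R(C)$ be the set of data for which the constraint is globally metrically regular with respect to $C$.

The size of $\mathcal R(C)$ will be related to that of

$$P(C)=\{x\in C\mid N(C;x)\cap\operatorname{int}\mathbb R^n_+\ne\emptyset\}.$$

For convex $C$, this is the set of properly efficient points for componentwise maximization. We say that a set has *length zero* if its one-dimensional Hausdorff measure vanishes. Locally Lipschitzian mappings preserve this property.

The first of two lemmas refines the mixing with a normal distribution used in [11, Lemma 3.14].

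LEMMA 3.10. *Let $Z\subseteq\mathbb R^d$ have length zero and let $p\in(0,1)$. The functions $g\in\mathcal A(\mathbb R^d)\cap V(\mathbb R^d)$ with $p\notin g(Z)$ are dense in $\mathcal A(\mathbb R^d)$.*

*Proof.* Let $\Psi_0$ be the standard normal distribution function on $\mathbb R^d$. The equation $\Psi_0(x-s(1,\dots,1))=p$ defines a smooth function $s=s(x)$, and $s(Z)$ is a null set. Hence some translate $\Psi$ of $\Psi_0$ satisfies $p\notin\Psi(Z)$.

Given $f\in\mathcal A(\mathbb R^d)$, put $g_t=(1-t)f+t\Psi$ for $0<t<1$. Then $g_t\in\mathcal A(\mathbb R^d)$ and $g_t\to f$ as $t\downarrow0$. Also $g_t\in V(\mathbb R^d)$, since $\partial_cf(x)\subseteq\mathbb R^d_+$ and $\nabla\Psi(x)\in\operatorname{int}\mathbb R^d_+$.

If $g_t(x)=p$ for some $x\in Z$, then $f(x)\ne\Psi(x)$ and

$$t=\frac{p-f(x)}{\Psi(x)-f(x)}.$$

The right-hand side is locally Lipschitzian on the open set $\{f\ne\Psi\}$. Thus $p\notin g_t(Z)$ for almost every $t$. □

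The second lemma is a construction of a familiar type from the theory of density points.

LEMMA 3.11. *Let $T\subseteq\mathbb R$ be countable and $0<\alpha<\beta$. There is an increasing Lipschitzian function $\chi\colon\mathbb R\to\mathbb R$ with left derivative $\beta$ and right derivative $\alpha$ at every point of $T$.*

*Proof.* Enumerate $T$ without repetition as $t_1,t_2,\dots$. Choose $0<r_j\le2^{-j}$ with $r_j\le2^{-j}|t_j-t_i|$ for all $i<j$, and put $I_j=(t_j-r_j,t_j+r_j)$. Set $\eta(t)=\beta$ if there is a largest $j$ with $t\in I_j$ and $t<t_j$ holds for this $j$. Set $\eta(t)=\alpha$ otherwise. Let $\chi$ be an indefinite integral of $\eta$.

Fix $i$. On $I_i\setminus\bigcup_{j>i}I_j$, the function $\eta$ equals $\beta$ to the left of $t_i$ and $\alpha$ to the right. If some $I_j$ with $j>i$ meets $(t_i-s,t_i+s)$, then $|t_j-t_i|\le2s$, and so $r_j\le2^{1-j}s$. Each fixed $j$ ceases to have this property as $s\downarrow0$. The total length of these intervals is therefore $o(s)$, and the assertion follows. □

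THEOREM 3.12. *Let $C\subseteq\mathbb R^n$ be nonempty and closed. In each of the models* (6) *and* (7)*, and for each choice of $\mathcal A$, the following statements hold.*

1. *If $P(C)$ has length zero, then $\mathcal R(C)$ contains a dense $G_\delta$. If, in addition, $C$ is compact, then $\mathcal R(C)$ contains an open and dense set.*
2. *If $P(C)$ contains a compact connected set with more than one point, then the complement of $\mathcal R(C)$ contains a nonempty open set.*

*Proof.* For $k\in\mathbb N$, put

$$Q_k=[1/k,k]^n,\qquad P_k=\{x\in C\cap B(0,k)\mid N(C;x)\cap Q_k\ne\emptyset\}.$$

The sets $P_k$ are compact, and their union is $P(C)$.

*First statement.* In model (6), let $W$ be the set of data with $f_i\in V(\mathbb R^n)$ and $p_i\notin f_i(P(C))$ for all $i$. Each condition $p_i\notin f_i(P_k)$ is open, so $W$ is a $G_\delta$. It is dense by Lemma 3.10. For $f\in W$, Theorem 2.3 shows that metric regularity can fail only at a point of $P(C)$ at which some inequality is active. There is no such point, so $W\subseteq\mathcal R(C)$.

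In model (7), let $W$ be the set of data with $F\in V(\mathbb R^m)$, $h_i\in V(\mathbb R^n)$ for all $i$, and $p\notin F(h(P(C)))$. Again $W$ is a $G_\delta$. To see that it is dense, apply Lemma 3.10 first to the $h_i$, with $Z=\emptyset$, and then to $F$, with $Z=h(P(C))$. Clarke's chain rule,

$$\partial_c(F\circ h)(x)\subseteq\operatorname{co}\Big\{\sum_i\lambda_i\xi_i\ \Big|\ \lambda\in\partial_cF(h(x)),\ \xi_i\in\partial_ch_i(x)\Big\},\tag{8}$$

gives $F\circ h\in V(\mathbb R^n)$ for data in $W$. Hence $W\subseteq\mathcal R(C)$ as before.

Now let $C$ be compact and fix data in $W$. In model (6), the sets $\partial_cf_i(C)$ are compact subsets of the open orthant. Since $\partial_c\tilde f_i\subseteq\partial_cf_i+\partial_c(\tilde f_i-f_i)$, there is $k$ such that $C\subseteq B(0,k)$ and $\partial_c\tilde f_i(C)\subseteq Q_k$ for all $i$ and all nearby data $\tilde f$. In model (7), apply this argument to the $h_i$ on $C$ and to $F$ on a compact neighborhood of $h(C)$. By (8), the same conclusion holds for the composite functions.

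For nearby data, metric regularity can therefore fail only at a point of $P_k$ at which some inequality is active. Since $P_k$ is compact, there is no such point once the data are close enough. So $W$ lies in the interior of $\mathcal R(C)$.

*Second statement.* By Baire's theorem, some $P_k$ contains a nonempty, relatively open part of the given continuum. Every such part contains a continuum with more than one point, by the boundary bumping theorem [17, Chapter 5]. Thus there is a continuum $\Gamma\subseteq P_k$ with more than one point.

Since $Q_k\subseteq\operatorname{int}Q_{k+1}$, every point of $P_k$ is a limit of points $z\in C\cap B(0,k+1)$ having a normal $v_z\in\widehat N_0(C;z)\cap Q_{k+1}$. Choose a countable set $Z$ of such points whose closure contains $\Gamma$. Choose also $c>0$ with $Q_{k+1}+B(0,3c)\subseteq Q_{k+2}$.

Apply Lemma 3.11 to the set of all coordinates of points of $Z$, with $\alpha=1/(k+2)$ and $\beta=k+2$. Put

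$$\psi(x)=\sum_{i=1}^n\chi(x_i)+\langle\ell,x\rangle+\gamma,$$

where $\ell\in\mathbb R^n_+\cap B(0,c)$ and $\gamma\in\mathbb R$ are chosen so that $\psi$ takes both signs on $\Gamma$. This is possible because $\Gamma$ has two distinct points. For $z\in Z$ and $z+w\in C$, we have, as $w\to0$,

$$\begin{aligned}\psi(z+w)-\psi(z)&=\min_{v\in Q_{k+2}}\langle v,w\rangle+\langle\ell,w\rangle+o(|w|)\\&\le\langle v_z,w\rangle-2c|w|+o(|w|)\le-2c|w|+o(|w|).\end{aligned}\tag{9}$$

Let $I=[-k-2,k+2]^n$. Suppose that $g$ is locally Lipschitzian, that $g-\psi$ is $c$-Lipschitzian on $I$, and that $g$ takes both signs on $\Gamma$. By connectedness, $g(\bar x)=0$ for some $\bar x\in\Gamma$. By (9), every $z\in Z$ is a local maximizer of $g$ on $C$. So $\Phi_g(C\cap B(z,t))$ contains no number below $-g(z)$ when $t$ is small. The points $(z,-g(z))$ come arbitrarily close to $(\bar x,0)$, and hence (R) fails there.

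Thus $g(x)\ge0$ is not metrically regular with respect to $C$ at $\bar x$. This remains true after adding inequalities that hold strictly on $I$. Note that the assumptions on $g$ are met whenever $g-\psi$ has sufficiently small supremum norm and Lipschitz constant on $I$.

It remains to realize $\psi$ within the smallest class $\mathcal D$. Let $\zeta(x)=\sum_{i=1}^d\zeta_i(x_i)$ with nondecreasing Lipschitzian $\zeta_i$, let $R>0$ and let $p\in(0,1)$. For small $\theta>0$, the restrictions of $p+d\theta\zeta_i$ to $[-R,R]$ extend to Lipschitzian distribution functions $H_i$ on $\mathbb R$. Let $H$ be a Lipschitzian distribution function with $H(-R)=1$. Then

$$\frac1d\sum_{i=1}^dH_i(x_i)\prod_{l\ne i}H(x_l)$$

is the distribution function of a mixture of product measures with densities. It belongs to $\mathcal D(\mathbb R^d)$ and equals $p+\theta\zeta$ on $[-R,R]^d$.

In model (6), we may thus choose $f\in\mathcal D(\mathbb R^n)^m$ such that, on $I$, we have $f_1=p_1+\theta\psi$ and $f_i=1$ for $i\ge2$. For all nearby data $\tilde f$, the preceding argument applies to $g=(\tilde f_1-p_1)/\theta$. So $\tilde f\notin\mathcal R(C)$.

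In model (7), take $h=(\psi,\dots,\psi)$. Choose $F\in\mathcal D(\mathbb R^m)$ equal to $p+(\theta/m)\sum y_i$ on a cube containing $h(I)$ in its interior. For nearby data $(\tilde F,\tilde h)$, we have on $I$

$$\tilde F\circ\tilde h-p-\theta\psi=(\tilde F-F)\circ\tilde h+\frac\theta m\sum_{i=1}^m(\tilde h_i-\psi).$$

The right-hand side has small supremum norm and small Lipschitz constant on $I$. The argument therefore applies to $g=(\tilde F\circ\tilde h-p)/\theta$, and $(\tilde F,\tilde h)\notin\mathcal R(C)$. □

For the usual classes of fixed sets, the two cases of the theorem are exhaustive. We need the following properties of a set $C$ that is prox-regular at $b\in C$; see [19, 20]. The cone $N(C;b)$ equals $\widehat N_0(C;b)$ and is therefore convex. For some $r>0$, the metric projection $\Pi$ onto $C$ is single-valued and continuous on $B(b,r)$, and for $|u|\le r$ one has $\Pi(b+u)=b$ exactly when $u\in N(C;b)$. Closed convex sets are prox-regular at all their points.

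COROLLARY 3.13. *Let $C\subseteq\mathbb R^n$ be nonempty and closed, and consider either of the models* (6) *and* (7)*. In each of the following cases, $\mathcal R(C)$ contains a dense $G_\delta$ if the stated condition holds, and is not dense if it fails.*

1. *For semialgebraic $C$: the set $P(C)$ is finite.*
2. *For $C$ prox-regular at all its points: each cone $N(C;x)$, $x\in C$, either contains $\operatorname{int}\mathbb R^n_+$ or is disjoint from it.*
3. *For convex $C$: the set $C$ has a greatest element in the componentwise order, or a recession direction in $\mathbb R^n_+\setminus\{0\}$.*

*If $C$ is compact and the condition holds, then $\mathcal R(C)$ contains an open and dense set.*

*Proof.* If $C$ is semialgebraic, so is $P(C)$. Hence $P(C)$ is finite or contains an arc, and Theorem 3.12 applies.

Let $C$ be prox-regular, and suppose that the second condition holds. At $x\in P(C)$, every coordinate vector is a Fréchet normal. For $x+w\in C$, this gives $\sum w_i\le-\sum|w_i|+o(|w|)$. So $x$ is a strict local maximizer of $\sum x_i$ on $C$. There are only countably many such points, and $P(C)$ has length zero.

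If the second condition fails at $b$, there are $u_0\in N(C;b)$ and $u_1\notin N(C;b)$, both in $\operatorname{int}\mathbb R^n_+\cap B(0,r)$. Moving $u_0$ along the segment between them, we may assume that $u_t=(1-t)u_0+tu_1$ lies outside $N(C;b)$ for $0<t\le1$. The continuous path $x_t=\Pi(b+u_t)$ then satisfies $x_0=b$ and $x_t\ne b$ for $t>0$. The vector $b+u_t-x_t\in N(C;x_t)$ tends to $u_0$ as $t\downarrow0$. Hence $x_t\in P(C)$ for small $t$, and Theorem 3.12(2) applies.

Finally, let $C$ be convex. Then $N(C;x)$ contains the open orthant exactly when $x$ is the greatest element of $C$. If a greatest element exists, it is the only point of $P(C)$. In view of the prox-regular case, it remains to show that $P(C)=\emptyset$ if and only if $C$ has a recession direction $w\in\mathbb R^n_+\setminus\{0\}$.

Such a direction satisfies $\langle v,w\rangle\le0$ for every normal $v$, so $P(C)=\emptyset$. If there is none, then by compactness there is $\varepsilon>0$ such that the concave function

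$$\mu(x)=\min_ix_i+\varepsilon\sum_ix_i$$

is negative at all unit recession directions of $C$. Its upper level sets in $C$ are then compact, so it attains its maximum over $C$ at some point $b$. The optimality condition provides a supergradient of $\mu$ in $N(C;b)$. All components of this vector are at least $\varepsilon$, and hence $b\in P(C)$. □

Among compact convex sets, the feature of a box that accounts for the genericity results of [11] is thus its greatest element. For $n\ge2$, genericity fails for Euclidean balls and for the budget set $\{x\in\mathbb R^n_+\mid\sum x_i\le1\}$. It also fails for the half-plane in [11, Example 3.19]. That example shows that a sufficient condition for global metric regularity is violated on an open set of data, and leaves open whether regularity itself can fail on such a set. Corollary 3.13 shows that it does, even among distribution functions with densities.

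Theorem 3.12 does not decide the case of a closed set $C$ for which $P(C)$ has positive length but contains no continuum with more than one point.
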